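# A Common Random Signal Makes Teams and Networks of Associative Learning Automata Globally Optimal

Claude

*Autonomous unpublished manuscript*

**Abstract**

A class of collective learning tasks is considered that includes teams of automata with a common random payoff, potential games, and feedforward networks of lookup-table units trained by a broadcast success/failure signal. Such tasks can have many local optima. The elements use the associative reward-penalty ($A_{R-P}$) algorithm of Barto and Anandan, and they all receive the same random two-dimensional pattern, which carries no information about the task. It is proved that if this signal is strong enough, the collection is $\epsilon$-optimal with respect to the *global* optimum from any initial weights. With a slowly vanishing penalty, performance converges to the global optimum with probability 1. In tasks without ties the same holds with no penalty, that is, for independent REINFORCE learners, with error $O(k^{-1/3}\log k)$ after $k$ steps.

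## I. INTRODUCTION

Barto and Anandan [1] proved that a single $A_{R-P}$ element is $\epsilon$-optimal for arbitrary success probabilities when its input patterns are linearly independent. They intended it as a component of larger systems, and they raised two questions about such systems. Can the correlations produced by communication keep a collection of automata from settling on a local optimum? Can a single-element learning theorem be extended to networks? Simulations were encouraging [2], but the later theory of reward-following rules is local. Teams of reward-inaction automata climb to equilibria that need not be optimal [3]. Networks of REINFORCE elements follow the gradient of the expected reward [4], and independent policy gradient methods find Nash equilibria of potential games [5]. A recent study of common-reward bandits obtains global guarantees when the payoff table is certified to have no traps [6].

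In this article we show that one very simple kind of communication removes the traps from every such table. At each step a random point of a half circle is broadcast, and each element treats it as an ordinary input pattern. An element needs two weights, and its learning rule is that of [1] with a constant step size. We prove that the collection then reaches the global optimum. For a network of lookup-table units, this optimum is the best policy that the network can represent. The task may be noisy, and the network need not be able to solve it.

Global optimality has been obtained before by changing the learning rule. Closest to our setting, Thathachar and Phansalkar [7], [8] add a random perturbation to the parameter updates and prove weak convergence to a Langevin equation. Other methods use log-linear revision [9], internal moods [10], or coordinated exploration phases [11]. We know of no earlier theorem that gives global optimality in these tasks for the $A_{R-P}$ or REINFORCE rule as it stands. Shared random signals go back to Aumann [12]. Chen *et al.* [13] feed such a signal to policy gradient learners, show that it enlarges the set of joint policies, and report better performance in experiments. In our tasks the optimal policy has no use for the signal, which matters only to the dynamics of learning.

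We first define the tasks and the algorithm, and then state and discuss the theorem. The appendices contain the proof.

## II. COLLECTIVE REINFORCEMENT LEARNING TASKS

There are $N$ elements. At each step they emit a joint action $a=(a_1,\dots,a_N)\in A=\{-1,1\}^N$. The environment returns evaluations $b_1,\dots,b_N\in\{1,-1,0\}$, meaning *success*, *failure*, and *not evaluated*. Their joint distribution depends only on $a$ and is unknown to the elements. Element $i$ sees only its own action and evaluation.

We call $D:A\to\Re$ a *potential* for the task if, for each $i$,

$$Pr\{b_i=1\mid a\}-D(a)\quad\text{does not depend on }a_i. \tag{1}$$

The goal is to attain $D^*=\max_aD(a)$. Three kinds of task have a potential.

*Teams.* All elements receive the same evaluation, and $D(a)$ is the probability of success. No structure is imposed on its $2^N$ values.

*Potential games.* Each element has its own success probability, and (1) is the usual definition of an exact potential.

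*Networks.* At each step the environment draws a fresh random state, and a number of two-action units act in a fixed order. Unit $e$ receives an observation $o_e$ from a finite set. The observation may depend in any random way on the state and on the actions of earlier units. Finally, one success/failure signal $b$ is broadcast. A policy of the network is a table assigning an action to each pair $(e,o)$.

To put this in the form above, take one element $i$ for each pair $(e,o)$, so that a joint action $a$ is a table. Unit $e$ performs the action of element $(e,o_e)$. Put $b_i=b$ if $o_e=o$, and $b_i=0$ otherwise. If $D(a)$ is the success probability of the table $a$, then

$$Pr\{b_i=1\mid a\}-D(a)=-Pr\{b=1,\ o_e\ne o\mid a\}.$$

The right side does not depend on $a_i$, because that entry is not used when $o_e\neq o$. Hence (1) holds. Randomized policies are mixtures of tables, so $D^*$ is the largest success probability attainable with the given wiring.

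## III. THE $A_{R-P}$ ALGORITHM WITH A COMMON SIGNAL

At each step an angle $\phi$ is drawn uniformly from $(0,\pi)$, independently of the past and of the environment's randomness. Every element receives the pattern

$$x=(\cos\phi,\sin\phi)^{\mathrm T}.$$

Element $i$ has a weight vector $\theta_i\in\Re^2$. It forms $s_i=\theta_i^{\mathrm T}x$ and emits $a_i=\operatorname{sgn}(s_i+\eta_i)$. The $\eta_i$ are independent and have the logistic distribution $\Psi(z)=1/(1+e^{-2z})$ used in the simulations of [1]. The expected action is therefore $\tanh s_i$. At step $k$ the weights change by

$$\Delta\theta_i=\gamma_ix,\qquad 
\gamma_i=\begin{cases}\rho\,(a_i-\tanh s_i),& b_i=1;\\ \lambda_k\rho\,(-a_i-\tanh s_i),& b_i=-1;\\ 0,& b_i=0,\end{cases} \tag{2}$$

where $\rho>0$ and $0\le\lambda_k\le1$. This is the $A_{R-P}$ algorithm. When $\lambda_k=0$ it is the $A_{R-I}$ algorithm, which is REINFORCE without a baseline [4]. In a network, the elements of unit $e$ together form a single $A_{R-P}$ unit whose input vector contains $x$ in block $o_e$ and zeros elsewhere.

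Let $\theta(k)$ denote all the weights at step $k$. We measure performance by

$$M_k=E\{D(a)\mid\theta(k)\}.$$

For teams and networks this is the probability of success at step $k$.

An example shows why the signal helps. Two elements succeed with probability $.6$ if both play $-1$, with probability $.9$ if both play $1$, and with probability $.1$ otherwise. Acting independently, they cannot move gradually away from $(-1,-1)$ without losing payoff. With the signal, an element with large weights plays one action on each side of a threshold value of $\phi$. If both thresholds are at $t$, the pair can play $(1,1)$ for $\phi<t$ and $(-1,-1)$ for $\phi>t$. Its success probability is then $.6+.3t/\pi$, which increases all the way from the local optimum to the global one. Moreover, no weight vector is decisive on the whole half circle, so each element keeps experimenting near its threshold.

## IV. CONVERGENCE THEOREM

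We use the following conditions.

(C1): The task has a potential $D$.

(C2): For some $\delta>0$, $Pr\{b_i=1\mid a\}\ge\delta$ and $Pr\{b_i=-1\mid a\}\ge\delta$ for all $i$ and $a$.

(C3): $\rho\delta\ge3$.

**Theorem.** *Under (C1)–(C3) there is a constant $C$, depending only on $N$, $D$, $\delta$, and $\rho$, such that the following hold for all initial weights $\theta(1)$.*

*(a) If $\lambda_k\equiv\lambda\in(0,1/C)$, then*

$$E\{M_k\}\ge D^*-C\sqrt\lambda\,\log^2(1/\lambda)\quad\text{for all } k\ge(1+\|\theta(1)\|)\,e^{C\log^2(1/\lambda)}.$$

*(b) If $\lambda_k=(\log(k+2))^{-4}$, then with probability 1, $D^*-M_k\le C/\log k$ for all large $k$.*

*(c) If $\lambda_k\equiv0$ and $D$ is one-to-one, then with probability 1, $D^*-M_k\le Ck^{-1/3}\log k$ for all large $k$.*

In the terminology of learning automata, part (a) says that the collection as a whole is $\epsilon$-optimal. Parts (b) and (c) say that it is optimal along almost every run.

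Condition (C2) holds for every team whose success probabilities lie strictly between 0 and 1. For networks it gives the following consequence.

**Corollary.** *Consider a network in which every observation has probability at least $\xi>0$ under every table, and the success probabilities lie in $[\delta_0,1-\delta_0]$ with $\delta_0>0$. Let $\rho\ge3/(\xi\delta_0)$ and let $\lambda_k$ be as in (b). Then, from any initial weights, the network's success probability converges with probability 1 to the maximum over all policies of the network.*

**Remarks**

1) Multiplying the signal by $\alpha$ is equivalent to replacing $\rho$ by $\rho\alpha^2$. Thus (C3) can be met for any step size by making the signal strong enough. We use (C3) only to control the lengths of the weight vectors, and we do not know whether it is necessary.

2) A small change removes (C2) and the need to know $\delta$. Let each element, with probability $1/2$, replace its evaluation by a fair random sign. The resulting task has potential $D/2$ and $\delta=1/4$. The single choice $\rho=12$, with the schedule in (b), is then optimal in every task satisfying (C1). This includes networks with noiseless links.

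3) Without the signal, part (c) is false for every $\rho$. Let the input be the scalar 1, and let $a^\circ$ be a suboptimal strict local maximum of $D$. Put $u_i=a_i^\circ\theta_i$ and $p_i=Pr\{a_i\ne a_i^\circ\}$. While all $u_j$ exceed a large constant, (1) and (2) give $E\{\Delta u_i\}\ge cp_i(1-p_i)$ for some $c>0$. They also give $E\{(\Delta u_i)^2\}\le4\rho^2p_i(1-p_i)$ and $|\Delta u_i|\le2\rho$. Hence $\sum_ie^{-\nu u_i}$ is a supermartingale in this region for small $\nu>0$. A collection started deep in the region stays there forever with probability near 1.

4) The theorem does not say that large tasks are solved quickly. No method can locate one exceptional joint action with substantially fewer than $2^N$ trials. In (c), however, the exponent $1/3$ does not depend on $N$ or on the depths of the valleys between local optima.

## V. DISCUSSION

### A. Teams and Games

The result uses both halves of the $A_{R-P}$ algorithm, the automaton and the pattern classifier. An element with a separate parameter for each value of a finite signal would face separate copies of the original problem, each with the original traps. Generalization across values of $\phi$ lets a joint action that succeeds on a small interval spread to neighboring values.

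The elements whose thresholds travel together behave as a coalition. Some may be pushed backward and others forward, but the sum of the forces on them is proportional to the gain in potential from their joint switch. In a team this leads to the outcome that is best for everyone. In a general potential game it leads to the maximum of the potential, which need not be Pareto optimal.

The mechanism has several relatives. The noise-free performance function in Appendix I is a periodic version of the Lovász extension [14]. The spread of an action across similar situations appears in Steiner and Stewart's contagion through learning [15]. Escape from an inefficient equilibrium by means of a costless signal is the idea of Robson's secret handshake [16].

### B. Networks

An interior unit may have no reason to encode a feature until later units use it, while the later units have no reason to use it until it is encoded. The common signal lets any set of table entries change together on a small fraction of the trials, which resolves deadlocks of this kind at any depth.

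Our units generalize over the signal but use lookup tables over their observations. Their size is therefore exponential in their fan-in. We have not proved a corresponding result for units that are linear in linearly dependent observations.

## VI. CONCLUSION

The local optima that trap independent reinforcement learners do not trap associative automata that share a suitable random input. With that input, the $A_{R-P}$ algorithm attains the global optimum in noisy teams, potential games, and networks of lookup-table units. It remains to find natural classes of tasks in which it does so in time polynomial in the number of elements.

## APPENDIX I: THE NOISE-FREE PERFORMANCE FUNCTION

Throughout the appendices, $c$ and $C$ are positive constants that depend only on $N,D,\delta,\rho$ and may change from line to line. Let $V$ be the set of values of $D$. We assume that $D$ is not constant, since otherwise there is nothing to prove.

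For $\psi\in\Re^N$, let $\sigma(\phi,\psi)$ be the joint action with components $\operatorname{sgn}\sin(\phi-\psi_i)$. The *thresholds* $\psi_i \bmod\pi$ cut $(0,\pi)$ into at most $N+1$ *arcs*. On each arc $\sigma$ is constant, and we call $D(\sigma)$ the value of the arc. Define

$$F(\psi)=\frac1\pi\int_0^\pi D(\sigma(\phi,\psi))\,d\phi,\qquad S_v(\psi)=\frac1\pi\int_0^\pi|D(\sigma(\phi,\psi))-v|\,d\phi,$$

and $S=\min_{v\in V}S_v$. These functions are Lipschitz, and $|F-v|\le S_v$.

The *walls* are the hyperplanes $\psi_i\in\pi\mathbb Z$ and $\psi_i-\psi_j\in\pi\mathbb Z$, $i\ne j$. Off the walls $F$ is locally affine, with

$$\pi\,\partial F/\partial\psi_i=(\text{value just left of threshold }i)-(\text{value just right of it}). \tag{3}$$

Let $G_h(\psi)$ be the convex hull of the gradients of $F$ at points off the walls within distance $h$ of $\psi$. A *corner* is a point of $(\pi\mathbb Z)^N$. At a corner there is only one arc, whose value we call the value of the corner.

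**Lemma 1.**

*(a) There is $c_0\in(0,1]$ such that, if $0<h\le1$ and $S(\psi)\ge h$, then $\|g\|\ge c_0$ for all $g\in G_{c_0h}(\psi)$.*

*(b) If $\chi$ is smooth and $\pi$-periodic with $\chi'(0)=0$, then $|\sum_i\chi'(\psi_i)g_i|\le C_\chi(S(\psi)+h)$ for all $g\in G_h(\psi)$, where $C_\chi$ also depends on $\chi$.*

*(c) For $0\le t\le\pi$, within distance $t\sqrt N$ of any corner of value $v$ there is a point where $F=v+(D^*-v)t/\pi$.*

*(d) If $D$ is one-to-one and $v\in V$, then $\psi$ is within $CS_v(\psi)$ of a corner of value $v$.*

*Proof:* (a) Let $v$ be the value of the longest arc. Since $S_v\ge h$, some arc with a value $v'\ne v$ has length at least $ch$. If $c_0$ is small, no threshold crosses the midpoint of either arc when $\psi$ moves by at most $c_0h$. Sum (3) over the thresholds between the two midpoints. The sum telescopes to the same nonzero number, $\pm(v-v')$, for every gradient in question and hence for every $g\in G_{c_0h}(\psi)$. The claim follows because $V$ is finite.

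(b) For $z$ off the walls and any $v$, summation by parts in (3), with $\chi'(0)=\chi'(\pi)=0$, gives

$$\sum_i\chi'(z_i)\frac{\partial F}{\partial\psi_i}(z)=\frac1\pi\int_0^\pi\chi''(\phi)\,[D(\sigma(\phi,z))-v]\,d\phi .$$

The absolute value is therefore at most $S(z)\max|\chi''|$. Now use the Lipschitz continuity of $S$ and $\chi'$, and take convex combinations.

(c) Fix a maximizer $a^*$ of $D$. Add $t$ to the coordinates in which the corner's joint action differs from $a^*$. Then $\sigma=a^*$ on $(0,t)$, and $\sigma$ is unchanged on $(t,\pi)$.

(d) Let $a$ be the joint action with value $v$. The set where $\sigma\neq a$ has measure at most $CS_v$. The measure of the set where $\sigma_i\ne a_i$ equals the distance from $\psi_i$ to $2\pi\mathbb Z$ if $a_i=1$, and to $\pi+2\pi\mathbb Z$ if $a_i=-1$. Q.E.D.

The next lemma is a form, uniform over scales, of the chain rule argument for subgradient flows (cf. [17]).

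**Lemma 2.** *Given $0<\mu_1\le\mu_2$, there are $\tau,\epsilon,c>0$ with the following property. Let $0<h\le1$, and let $B$ be a diagonal matrix with diagonal entries in $[\mu_1,\mu_2]$. Let $y$ be a Lipschitz path with $B^{-1}y'(t)\in G_{\epsilon h}(y(t))$ for almost all $t\in[0,\tau h]$. If $S(y(0))\ge h$, then $F(y(\tau h))\ge F(y(0))+ch$.*

*Proof:* The gradients are bounded, so we can choose $\tau$ such that all these paths stay within $c_0h/2$ of $y(0)$. Put $c=\mu_1c_0^2\tau/2$. Suppose there are counterexamples $y_n,h_n,B_n$ with $\epsilon_n\to0$. For $0\le t\le\tau$ let

$$u_n(t)=\frac{y_n(h_nt)-y_n(0)}{h_n},\qquad f_n(t)=\frac{F(y_n(h_nt))-F(y_n(0))}{h_n}.$$

Rescale the walls by the same change of coordinates. Only boundedly many of them meet the unit ball. Along a subsequence, these walls converge with fixed normals, $B_n\to B$, and $u_n\to u$ and $f_n\to f$ uniformly. The limits $u$ and $f$ are Lipschitz.

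For large $n$, the difference quotients of $B_n^{-1}u_n$ lie in the convex set $G_{c_0h_n}(y_n(0))$. Lemma 1(a) therefore gives $\|B^{-1}u'\|\ge c_0$ almost everywhere.

A Lipschitz function has derivative zero almost everywhere on its zero set. Hence, at almost every $t$, both $u$ and $f$ are differentiable and $u'(t)$ is parallel to every limiting wall through $u(t)$. Fix such a $t$, and a small closed ball about $u(t)$ that meets no other limiting wall.

Because $F$ is continuous, its gradient changes across a wall by a multiple of the normal. So for each large $n$, the product $\nabla F^{\mathrm T}u'(t)$ has a single value $m_n$ throughout this ball. For small $\beta>0$ and large $n$ it follows that

$$[u_n(t+\beta)-u_n(t)]^{\mathrm T}B_n^{-1}u'(t)=\beta m_n,$$

$$f_n(t+\beta)-f_n(t)=\beta m_n+O(\|u_n(t+\beta)-u_n(t)-\beta u'(t)\|).$$

Letting $n\to\infty$ and then $\beta\to0$ gives $f'=u'^{\mathrm T}B^{-1}u'\ge\mu_1c_0^2$. Thus $f(\tau)\ge2c$, which contradicts $f_n(\tau)<c$. Q.E.D.

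## APPENDIX II: CONVERGENCE PROOF

Let $R$ be a sufficiently large number, and assume that $\lambda_k\le16R^{-2}$ at all steps considered. Constants do not depend on $R$. Write

$$\theta_i=r_i(-\sin\psi_i,\cos\psi_i)^{\mathrm T},\qquad\text{so that}\qquad s_i=r_i\sin(\phi-\psi_i).$$

Expectations of one-step quantities are conditional on the past.

We show that the lengths $r_i$ become comparable to $R$ (Lemma 3). The angles then climb $F$ and are very unlikely to descend (Lemmas 5 and 6). Whenever they stall below $D^*$, they have a much larger chance of resuming the climb (Lemmas 7 and 8).

(P1): Given $\phi$, both $|a_i-\tanh s_i|$ and its square have mean $\operatorname{sech}^2s_i$. Also, $\phi-\psi_i$ is uniform modulo $\pi$. Dropping the index $i$, we obtain $E|s|=2r/\pi$ and

$$E\{\operatorname{sech}^2s\}\ge\frac{c}{1+r},\qquad E\{e^{-|s|/2}\}\le\frac C{1+r},\qquad E\{|s|\operatorname{sech}^2s\}\le2E\{\operatorname{sech}^2s\}.$$

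The last inequality is clear for $r\le2$. For $r>2$, the bounds $2u/\pi\le\sin u\le u$ on $[0,\pi/2]$ show that the ratio of the two expectations is at most $(\pi^2/4)(\log2)/\tanh\pi<2$. From (2) we also have $|\gamma|\le2\rho$ and $E|\gamma|\le C/(1+r)+C\lambda_k$.

**Lemma 3.** *There are constants $0<c_1<c_2$ such that, with probability at least $1-Ce^{-cR}$, all $r_i(k)$ lie in $[c_1R,c_2R]$, in each of the following cases:*

*(i) $R^{-2}\le\lambda_j\le16R^{-2}$ for $j\le k$, and $k\ge R^3(1+\|\theta(1)\|)$;*

*(ii) $\lambda_j\equiv0$, $\|\theta(1)\|\le R$, and $R^3/2\le k\le R^3$.*

*Proof:* Fix an element. Write $\Delta(r^2)=2\gamma s+\gamma^2=X+X'$, where $X$ is nonzero only on success and $X'$ only on failure.

Given $\phi$, let $q_\pm\in[\delta,1]$ be the element's success probabilities conditional on its two actions. Successes contribute $\rho s(q_+-q_-)\operatorname{sech}^2s$ to the mean of $2\gamma s$, and at least $\rho^2\delta\operatorname{sech}^2s$ to the mean of $\gamma^2$. By (P1) and (C3),

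$$E\{X\}\ge\rho E\{(\rho\delta-|s|)\operatorname{sech}^2s\}\ge c/(1+r). \tag{4}$$

Since $|X|\le2|\gamma|(|s|+\rho)\le4\rho(|s|+\rho)$, (P1) also gives

$$E\{(|X|+X^2)e^{|X|/(4\rho)}\}\le CE\{(1+|s|)^2e^{|s|}\operatorname{sech}^2s\}\le C/(1+r). \tag{5}$$

With probability at least $\delta/2$ given $\phi$, the element plays $\operatorname{sgn}s$ and fails, and then $2\gamma s\le-2\lambda_k\rho|s|$. If it fails with the other action, then $2\gamma s=2\lambda_k\rho|s|(1-\tanh|s|)\le C\lambda_k$. Therefore

$$|X'|\le C\lambda_k(1+r),\qquad E\{X'\}\le\lambda_k(C-cr). \tag{6}$$

*Lower bound.* Use $e^z\le1+z+z^2e^{|z|}$. By (4)–(6), there are small constants $\nu\le1/(4\rho)$ and $c'$ such that $E\{e^{-\nu\Delta(r^2)}\}\le1-c'/R$ whenever $r\le c'R$. Choose $c_1\le c'/3$ with $\nu c_1^2\le c'/4$. If $r>c'R$, the next length is at least $2c_1R$. So $U_k=E\{e^{-\nu r(k)^2}\}$ satisfies

$$U_{k+1}\le(1-c'/R)U_k+e^{-4\nu c_1^2R^2}.$$

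For $k\ge R^3/2$, this gives $Pr\{r(k)<c_1R\}\le e^{\nu c_1^2R^2}U_k\le Ce^{-cR}$.

*Upper bound in case (i).* We have $\Delta r\le\Delta(r^2)/(2r)$ and $|\Delta r|\le\min(2\rho,|\Delta(r^2)|/r)$. If $c_2$ is large and $r\ge c_2R/2$, then (5) and (6) give $E\{\Delta r\}\le-cR^{-2}$ and $E\{(\Delta r)^2\}\le CR^{-3}$. Thus $U_k=E\{e^{r(k)}\}$ satisfies

$$U_{k+1}\le(1-cR^{-2})U_k+e^{c_2R/2+2\rho}.$$

For the stated $k$ we get $U_k\le CR^2e^{c_2R/2}$, and Markov's inequality applies.

*Upper bound in case (ii).* Use (5) when $r\ge R$, and $|\Delta r|\le2\rho$ otherwise. Then $U_k=E\{e^{\nu r(k)^2}\}$ satisfies $U_{k+1}\le(1+C/R)U_k+e^{4\nu R^2}$. So $U_k\le e^{CR^2}$ for $k\le R^3$, and Markov's inequality applies if $c_2$ is large. Q.E.D.

Call a state *regular* if all $r_i\in[c_1R,c_2R]$. In regular states we follow the angles as real numbers with small increments. Let $J=E\{D(a)\mid\theta\}$, and let $\nabla J$ be its gradient with respect to $\psi$ at fixed lengths. The next two properties hold in regular states.

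(P2): Taylor's formula gives

$$\Delta\psi_i=-\gamma_i\cos(\phi-\psi_i)/r_i+O(\gamma_i^2/R^2). \tag{7}$$

By (P1), (5), and (6),

$$\|\Delta\psi\|\le \frac CR,\quad E\|\Delta\psi\|\le \frac C{R^2},\quad E\|\Delta\psi\|^2\le \frac C{R^3},\quad E|\gamma_i|+E|\Delta(r_i^2)|\le \frac CR .$$

Given $\phi$, the actions are independent with probabilities $e^{a_is_i}/(2\cosh s_i)$. Hence (1) implies

$$E\{(a_i-\tanh s_i)1_{b_i=1}\mid\phi\}=E\{(a_i-\tanh s_i)D(a)\mid\phi\}=\frac{\partial}{\partial s_i}E\{D(a)\mid\phi\}.$$

Since $\partial s_i/\partial\psi_i=-r_i\cos(\phi-\psi_i)$ and $\lambda_k\le16R^{-2}$, it follows that

$$E\{\Delta\psi_i\}=\rho r_i^{-2}\,\partial J/\partial\psi_i+O(R^{-3}). \tag{8}$$

(P3): For $0<h\le1$,

$$|J-F(\psi)|\le C/R,\qquad \operatorname{dist}(\nabla J,G_h(\psi))\le Ce^{-chR}. \tag{9}$$

To see this, replace $\eta_i$ by $\eta_i\operatorname{sgn}\cos(\phi-\psi_i)$, which by symmetry does not change the law of $(\phi,a)$. The action becomes $\operatorname{sgn}\sin(\phi-\psi_i+\omega_i)$, where $\omega_i$ is the arcsine of $\eta_i/r_i$ truncated to $[-1,1]$. Thus $J=E\{F(\psi-\omega)\}$, and the law of $\omega$ does not depend on $\psi$.

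The first bound follows from $E\|\omega\|\le C/R$. For the second, $\omega$ has a density on $\{\|\omega\|\le h\}$, so that event contributes $E\{\nabla F(\psi-\omega)1_{\|\omega\|\le h}\}$ to $\nabla J$. Its complement has probability at most $Ce^{-chR}$, and so contributes to $J$ a function with Lipschitz constant at most $Ce^{-chR}$.

**Lemma 4.** *There is $c_3>0$ such that, in every regular state and for every unit vector $u$, the event $\Gamma_u=\{u^{\mathrm T}\Delta\psi\le-c_3/R\}$ has probability between $c_3/R$ and $C/R$.*

*Proof:* Choose $i$ with $|u_i|\ge N^{-1/2}$, and let $\ell\ge1$ be a constant. Consider the event that all of the following occur:

- $|s_i|\le1$ and $b_i=1$;
- each $j$ with $|s_j|\le\ell$ plays an action with $u_ja_j\cos(\phi-\psi_j)\ge0$;
- each other $j$ plays $\operatorname{sgn}s_j$.

Its probability is at least $(c/R)\,\delta\,(1+e^{2\ell})^{-N}$.

On this event, (7) shows that element $i$ contributes at most $-c/R$ to $u^{\mathrm T}\Delta\psi$, with $c$ independent of $\ell$. Another element with $|s_j|\le\ell$ contributes at most $CR^{-2}$, because $\gamma_j$ has the sign of $a_j$ on success and is $O(R^{-2})$ otherwise. An element with $|s_j|>\ell$ contributes at most $Ce^{-2\ell}/R+CR^{-2}$. Taking $\ell$ large proves the lower bound. The upper bound is Markov's inequality with (P2). Q.E.D.

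We bound probabilities from below by a change of measure. A *biased law* $Q$ is obtained by choosing at each step, as a function of the past, a unit vector $u$ and a strength $\kappa\ge0$ bounded by a constant. The law of that step is multiplied by

$$(1+\kappa1_{\Gamma_u})/(1+\kappa Pr\{\Gamma_u\}).$$

The denominator lies in $[1,2]$ for large $R$. Means of nonnegative one-step quantities grow by a factor of at most $1+\kappa$, and the mean of $\Delta\psi$ changes by at most $C\kappa R^{-2}$. By Lemma 4,

$$E\{u^{\mathrm T}\Delta\psi\}\le\tfrac12\kappa c_3^2R^{-2}\quad\Longrightarrow\quad E_Q\{u^{\mathrm T}\Delta\psi\}\le-\tfrac14\kappa c_3^2R^{-2}. \tag{10}$$

The relative entropy of one biased step is at most the variance of its density, and hence at most $C\kappa^2/R$. Let $\mathcal E$ be an event determined by a bounded stopping time. The total relative entropy up to that time is the $Q$-expected sum of the one-step entropies. It is also at least $Q(\mathcal E)\log(1/Pr\{\mathcal E\})-\log2$. Therefore

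$$Q(\mathcal E)\ge\tfrac12\quad\Longrightarrow\quad Pr\{\mathcal E\}\ge\tfrac14\exp\Big(-\frac CR\,E_Q\sum\kappa^2\Big). \tag{11}$$

In Lemmas 5–9 the process starts in a regular state, at any step, and is stopped on entering an irregular state. Assertions about its path refer to the part before stopping. A goal counts as *reached* if the process either attains it or is stopped first. Lemma 3 will account for the chance of stopping.

Take $\tau$ and $\epsilon$ from Lemma 2 with $\mu_1=\rho/c_2^2$ and $\mu_2=\rho/c_1^2$. An *$h$-block* is a run of $\lceil\tau hR^2\rceil$ steps.

**Lemma 5.** *There are $h_0,\kappa_0\in(0,1]$ and $L_0\ge1$ such that the following hold for $L_0/R\le h\le h_0$, under the true law or any biased law with $\kappa\le\kappa_0$.*

*(a) With probability at least $1-Ce^{-chR}$ an $h$-block is good, in the following sense: $F$ stays within $Ch$ of its initial value, and if $S\ge h$ initially, then $F$ has gained at least $ch$ when the block is completed.*

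*(b) With probability at least $1-CTe^{-chR}$, $F$ does not fall more than $Ch$ below its initial value during $T\ge1$ steps.*

*Proof:* (a) We use Freedman's inequality [18]. A martingale that starts at zero, has increments bounded by $m$, and has total conditional variance at most $w$, ever exceeds $t$ in absolute value with probability at most $2\exp(-t^2/(2w+2mt/3))$.

Apply this to the centered sums of the $|\gamma_i|$. Except with probability $Ce^{-chR}$, each $\sum|\gamma_i|$ over the block is at most $ChR$. Then each $r_i$ moves by at most $ChR$ and $\psi$ moves by at most $Ch$, which proves the first assertion.

Fix a small $\epsilon'\le\min(\epsilon/4,1)$. The martingale part of $\psi$ has increments at most $C/R$ and total conditional variance at most $Ch/R$. Except with probability $Ce^{-chR}$, it stays within $\epsilon'h$ of zero.

Let $B=\operatorname{diag}(\rho R^2/r_i^2)$ at the start of the block, and number its steps from 0. At step $l$, let $g_l$ be the point of $G_{\epsilon'h}(\psi(l))$ nearest to $\nabla J$. By (8) and (9), the mean increment of $\psi$ is $R^{-2}(Bg_l+e_l)$, where

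$$\|e_l\|\le C(h_0+\kappa_0+1/R+e^{-c\epsilon'L_0}).$$

Choose $h_0,\kappa_0,L_0$ so that this is at most $\epsilon'/(2\tau)$.

Let $y(0)=\psi(0)$, with $y'=Bg_l$ on $[l/R^2,(l+1)/R^2)$. On that interval $y$ is within $3\epsilon'h$ of both $\psi(l)$ and $\psi(l+1)$. In particular $g_l\in G_{\epsilon h}(y(t))$, so Lemma 2 applies to $y$. If $\epsilon'$ is small enough, passing from $y$ to $\psi$ loses at most half of the gain.

(b) Divide the steps into consecutive $h$-blocks, and suppose that all are good. A block can end lower than it began only if it begins with $S<h$. Then $F$ stays, throughout the block, in one of the intervals $[v-Ch,v+Ch]$, $v\in V$. These intervals are disjoint if $h_0$ is small. The sequence of values at the ends of blocks therefore moves downward only within one such interval, and it never falls more than $2Ch$ below its start. Within a block $F$ falls by at most a further $Ch$. Q.E.D.

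**Lemma 6.** *If $L_0$ is large enough, then with probability at least $1/2$ the process reaches, within $CR^2$ steps, a state where $S\le L_0/R$ and $F$ is at least its initial value.*

*Proof:* While $S>L_0/R$, run an $h$-block with $h=\min(S,h_0)$. As long as the blocks are good, each raises $F$ by at least $ch$. Since $F$ is bounded, their total length is at most $CR^2$, and at most $C$ of them have $h=h_0$.

A block with $h<h_0$ and $2^m<hR\le2^{m+1}$ starts with $F$ within $2^{m+1}/R$ of $V$. If it is good, it gains at least $c2^m/R$. So for each $m$ there are at most $C$ such blocks up to the first bad one. The probability of meeting a bad block is thus at most

$$Ce^{-ch_0R}+C\sum_{m:\,2^{m+1}>L_0}e^{-c2^m},$$

which is below $1/2$ for large $L_0$ and $R$. Q.E.D.

We now fix $L_0$.

**Lemma 7.** *Let $v\in V$, $v<D^*$, and $\ell\ge1$. Suppose that $\psi$ is within $\ell/R$ of a corner of value at least $v$. Then with probability at least $e^{-C\ell}$ the process reaches $F\ge v+2L_0/R$ within $C\ell R$ steps.*

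*Proof:* For a target $\psi^\dagger$, bias the law with $u=(\psi-\psi^\dagger)/\|\psi-\psi^\dagger\|$. By (P2) and (10), a large constant $\kappa$ gives $E_Q\{u^{\mathrm T}\Delta\psi\}\le-2R^{-2}$. Moreover,

$$\Delta\|\psi-\psi^\dagger\|\le u^{\mathrm T}\Delta\psi+\frac{\|\Delta\psi\|^2}{2\|\psi-\psi^\dagger\|}.$$

So the distance has mean increment at most $-R^{-2}$ while it exceeds $C'/R$, where $C'$ does not depend on the target.

By Lemma 1(c), we can choose $\psi^\dagger$ within $C/R$ of the corner so that $F\ge v+2L_0/R$ throughout the ball of radius $C'/R$ about $\psi^\dagger$. The $Q$-expected time to reach this ball is at most $C\ell R$. With $Q$-probability at least $1/2$ it is reached within twice that bound. Now apply (11). Q.E.D.

When $D$ has ties, the process can stall far from every corner, with different joint actions of equal value on different arcs. The next lemma shows that a weak bias carries it across such a plateau.

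**Lemma 8.** *Suppose that $S_v(\psi)\le L_0/R$ for some $v\in V$. With probability at least $e^{-C\log^2R}$, the process reaches within $2R^3$ steps either $F\ge v+2L_0/R$ or a point within $C(\log R)/R$ of a corner of value at least $v$.*

*Proof:* Let $h=C_1(\log R)/R$, with $C_1$ large. The gradient error in (9) is then at most $1/R$. By Lemma 5(b), under any bias with $\kappa\le\kappa_0$,

$$F\ge v-C_2h\quad\text{for }R^3\text{ steps} \tag{12}$$

with probability at least $9/10$.

Let $H=C_3h$, where $C_3\ge1$ is so large that a good $H$-block begun with $S\ge H$ and $F\ge v-C_2h$ ends with $F\ge v+h\ge v+2L_0/R$. Such a block is good with probability at least $1/2$. It therefore suffices to reach, within $R^3$ steps and with (12) in force, either $S>H$ or a point within $Ch$ of a corner. By (12), that corner has value at least $v$ when $R$ is large. We end the bias as soon as $S>H$.

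For $\chi$ as in Lemma 1(b), define

$$W=\sum_i(r_i/R)^2\chi(\psi_i),\qquad z_i=(r_i/R)^2\chi'(\psi_i).$$

By (P2), $E|\Delta W-z^{\mathrm T}\Delta\psi|\le C_\chi R^{-3}$. While $S\le H$, (8), (9), and Lemma 1(b) give

$$E\{z^{\mathrm T}\Delta\psi\}=\rho R^{-2}\sum_i\chi'(\psi_i)\,\partial J/\partial\psi_i+O(R^{-3})\le C_\chi HR^{-2}.$$

Bias the law with $u=z/\|z\|$ and $\kappa=C'_\chi H/\|z\|$, where $C'_\chi$ is large. Provided that $\kappa\le\kappa_0$, (10) yields

$$E_Q\{\Delta W\}\le-HR^{-2}. \tag{13}$$

Let $d=\max_i\operatorname{dist}(\psi_i,\pi\mathbb Z)$, and let $\beta>0$ be a small constant, chosen below. We use (13) in two stages.

*First stage.* Take $\chi$ with $\chi'=1$ on $[\beta,\pi-\beta]$, and continue until $d\le\beta$. Until then $\|z\|\ge c$, so $\kappa\le CH\le\kappa_0$. Since $W$ is bounded, (13) shows that the expected duration is at most $CR^2/H$. Hence $E_Q\sum\kappa^2\le CHR^2$.

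*Second stage.* Take $\chi=\sin^2$, and continue while $C_4h<d\le\pi/4$. In this range both $W$ and $\|z\|^2$ are comparable to $d^2$. Thus $\kappa\le\kappa_0$ if $C_4$ is large, and the expected duration is again at most $CR^2/H$.

Here $W$ is a nonnegative supermartingale that starts below $C\beta^2$. The stage therefore ends with $d>\pi/4$ with probability at most $C\beta^2$, where $C$ does not depend on $\beta$. Choose $\beta$ to make this at most $1/10$.

Since $\|\Delta\psi\|\le C/R$, we have $W\ge ch^2$ up to and including the last step. By (13) and concavity, $E_Q\{\Delta\log W\}\le-H/(R^2W)$. Summing gives $E_Q\sum1/W\le C(R^2/H)\log R$, and so

$$E_Q\sum\kappa^2\le CH^2E_Q\sum1/W\le CHR^2\log R.$$

The two stages together last more than $R^3$ steps with $Q$-probability at most $C/\log R\le1/10$. The required event thus has $Q$-probability at least $7/10$. Since $HR\le C\log R$, (11) completes the proof. Q.E.D.

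**Lemma 9.** *From any regular state, with probability at least $p$ the process reaches $F\ge D^*-L_0/R$ within $T_0$ steps, where $p=e^{-C\log^2R}$ and $T_0=\lceil CR^3\rceil$. If $D$ is one-to-one, one can take $p=c$ and $T_0=\lceil CR^2\rceil$.*

*Proof:* Lemma 6 leads to a state with $S_v\le L_0/R$ for some $v\in V$. If $v=D^*$, we are done. Otherwise Lemma 8, followed if necessary by Lemma 7 with $\ell=C\log R$, leads to $F\ge v+2L_0/R$. If $D$ is one-to-one, Lemma 1(d) replaces Lemma 8, and $\ell$ is a constant.

Lemma 6 now leads to a state with $S_{v'}\le L_0/R$ and $F\ge v+2L_0/R$, which forces $v'>v$. At most $|V|$ such rounds are needed, and their conditional probabilities multiply. Q.E.D.

*Proof of the theorem:* Let $L_0\le L\le h_0R$ and $T=T_0\lceil L/p\rceil$. Suppose that Lemma 3 applies at each of the steps $k-T,\dots,k$. There are three ways to fail in this interval:

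- Some state is irregular. This has probability at most $CTe^{-cR}$.
- All $\lceil L/p\rceil$ successive attempts of Lemma 9 fail. This has probability at most $e^{-L}$.
- After first reaching $D^*-L_0/R$, $F$ falls by more than $CL/R$. By Lemma 5(b) with $h=L/R$, this has probability at most $CTe^{-cL}$.

Since $M_k=J$ at step $k$, (9) gives

$$Pr\{M_k<D^*-CL/R\}\le CTe^{-cL}. \tag{14}$$

(a) Take $R=\lambda^{-1/2}$, and let $L$ be a large multiple of $\log^2R$. Then $T\le e^{C\log^2R}$, and the right side of (14) is at most $1/R$. Lemma 3(i) applies once $k-T\ge R^3(1+\|\theta(1)\|)$. Since $D$ is bounded, (a) follows.

(b) For large $k$, take $R=\log^2(k+2)$ and regard the process as starting at step $k_0=\lceil\sqrt k\rceil$. For $k_0\le j\le k$ we have $R^{-2}\le\lambda_j\le16R^{-2}$. Also $\|\theta(k_0)\|\le\|\theta(1)\|+C\sqrt k$. Let $L$ be a large multiple of $\log k$. Then $T=k^{o(1)}$, so Lemma 3(i) applies throughout $k-T,\dots,k$, and the right side of (14) is at most $k^{-2}$. The Borel–Cantelli lemma gives (b).

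(c) Take $R=k^{1/3}$, and again let $L$ be a large multiple of $\log k$. Now $T\le CR^2\log k\le k/2$ for large $k$, so Lemma 3(ii) applies. The right side of (14) is at most $k^{-2}$, and the Borel–Cantelli lemma gives (c). Q.E.D.
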